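# CONVEXITY AND THE EXISTENCE OF OPTIMAL PORTFOLIOS IN CONSTRAINED MEAN-VARIANCE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the variance of terminal wealth, for a prescribed mean, over portfolios that are adapted to the Brownian filtration of the market and take values in a closed set $K$ containing the origin. Labbé and Heunis proved that an optimal portfolio exists when $K$ is convex, the market has bounded random parameters and nondegenerate volatility, and the target is interior to the attainable range. We turn this theorem into a characterization: for every nonconvex $K$ there is such a market, with a random interest rate, and an interior target for which no portfolio is optimal. We then remove convexity when the market parameters are constant and $K$ is locally semialgebraic or there is only one stock. An optimal portfolio exists for every interior target above the riskless return, provided that the interest rate is zero or $K$ contains a segment from the origin to a position with positive excess return. For finite unions of polytopes containing such a position, this proviso is also necessary for existence at all horizons and all such targets.

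*Keywords:* Nonconvex portfolio constraint; risk tolerance; strong solution; Tanaka's equation

2020 Mathematics Subject Classification: Primary 93E20; 91G10; Secondary 60H10

## 1. Introduction

This paper concerns an investor who trades continuously over a finite horizon and wishes to reach a given expected wealth with the least possible variance. The amounts held in the stocks must remain in a closed set $K$. Many practical rules make $K$ nonconvex, among them a limit on the number of stocks held and a minimum size for each position. We ask when an optimal portfolio exists under such rules, using no information beyond that of the market.

Li *et al.* [14] solved the problem for a prohibition on short selling and nonrandom parameters. Labbé and Heunis [11] used conjugate duality to establish existence for every closed convex $K$ and bounded random parameters, and Li and Zheng [15] described the solution by forward-backward equations. Czichowsky and Schweizer [2], [3] extended existence to semimartingale markets. Their closedness theorem allows nonconvex constraints, but the deduction of existence uses convexity. Hu and Zhou [7] solved homogeneous linear quadratic problems over closed cones, an approach that applies to mean-variance selection when the interest rate is nonrandom. Compactness methods [5] dispense with convexity at the price of randomized controls on a larger probability space. Miao [16] has recently studied uniformly parabolic scalar control problems with finitely many actions; our problem is degenerate, since the investor may hold no stock.

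We prove two results. First, the existence theorem of [11] holds for a set $K$ *if and only if* $K$ is convex (Proposition 4.1). Any extension to nonconvex sets must therefore restrict the market. Second, we give such an extension for constant parameters (Proposition 6.1). It requires a mild regularity of $K$, together with either a zero interest rate or the availability of suitably small profitable positions. For finite unions of polytopes, the last requirement is exactly what is needed for existence at all horizons (Proposition 6.3). We do not treat nonrandom parameters that vary with time.

The dual functional of [11] does not distinguish $K$ from its closed convex hull, so other methods are needed. For the first result we synthesize a market in which an optimal portfolio would have to solve Tanaka's equation, a classical obstacle in stochastic control (see Beneš [1]). For the second we study the parabolic equation for the investor's risk tolerance; related transformations have been used under convex constraints, for example in [8]. Two monotonicity properties of its solution allow us to solve the discontinuous wealth equation by the local time method of Le Gall [13]. The remaining obstruction is a process that sticks to a boundary, and we treat it by adapting the correlated-copy method of Tsirelson [18] and Warren [20].

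Sections 2 and 3 formulate the problem, and Section 4 deals with random parameters. For constant parameters, Section 5 studies the problem without the constraint on the mean, and Section 6 settles existence for the fully constrained problem.

## 2. Market model

Fix $T\in(0,\infty)$. Let $W$ be a standard $\mathbb R^N$-valued Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathrm P)$, with augmented filtration $\{\mathcal F_t\}$. The bond and stock prices satisfy
$$dS_0=rS_0\,dt,\quad S_0(0)=1,\qquad dS_n=S_n\Big[b_n\,dt+\sum_m\sigma_{nm}\,dW_m\Big],\quad n=1,\dots,N.$$

**Condition 2.1.** *The processes $r$, $b$, and $\sigma$ are bounded and progressively measurable, $r\ge0$, and $\sigma\sigma^\top$ is uniformly positive definite.*

Put $\theta:=\sigma^{-1}(b-r\mathbf 1)$ and $W^\theta:=W+\int_0^\cdot\theta\,dt$. Let $\mathrm Q$ be the equivalent measure under which $W^\theta$ is a Brownian motion. Since $\theta$ is bounded, the densities of $\mathrm P$ and $\mathrm Q$ with respect to each other have moments of all orders.

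Let $L_{22}$ be the space of progressively measurable, $\mathbb R^N$-valued processes $\pi$ with $\mathrm E\int_0^T\|\pi\|^2dt<\infty$. Given an initial wealth $x_0>0$, the wealth generated by $\pi\in L_{22}$ satisfies
$$dX^\pi=rX^\pi\,dt+\pi^\top\sigma\,dW^\theta,\qquad X^\pi(0)=x_0. \tag{2.1}$$
The map $\pi\mapsto X^\pi$ is affine, and continuous for the norm $(\mathrm E\sup_t|X(t)|^2)^{1/2}$.

## 3. The optimization problem

Condition 2.1 and the following condition are assumed throughout.

**Condition 3.1.** *The set $K\subset\mathbb R^N$ is closed and contains $0$. The random variables $a$, $c_0$, and $c_1$ are $\mathcal F_T$-measurable, $a$ lies between two positive constants, and $c_0$ and $c_1$ are square integrable. The target $d$ is a real number.*

Let $\mathcal A:=\{\pi\in L_{22}:\pi(t)\in K\text{ a.e.}\}$ and
$$J(\pi):=\mathrm E\big[\tfrac12aX^\pi(T)^2+c_0X^\pi(T)\big],\qquad G(\pi):=\mathrm E[c_1X^\pi(T)]-d .$$
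Call $\pi\in\mathcal A$ *feasible* if $G(\pi)=0$, and let $\hat\vartheta$ be the infimum of $J$ over feasible portfolios. Problem $(\hat{\mathcal P})$ is to find a feasible portfolio attaining $\hat\vartheta$. The case $a=2$, $c_0=0$, $c_1=1$ is the *mean-variance problem*. We use the constraint qualification of [11].

**Condition 3.2.** *The point $0$ is interior to $\{G(\pi):\pi\in\mathcal A\}$.*

**Remark 3.1.** By [11, Proposition 6.1], if $K$ is convex and Conditions 2.1, 3.1, and 3.2 hold, then $(\hat{\mathcal P})$ has a solution.

Convex combinations of portfolios need not belong to $\mathcal A$. The next lemma provides a substitute.

**Lemma 3.1.** *Let $\pi^1,\pi^2\in\mathcal A$ satisfy $G(\pi^1)<0<G(\pi^2)$, and define $p$ by $pG(\pi^1)+(1-p)G(\pi^2)=0$. Then Condition 3.2 holds and $\hat\vartheta\le pJ(\pi^1)+(1-p)J(\pi^2)$.*

*Proof.* For $\epsilon>0$ and $q\in[0,1]$, let $A$ be the event that $W_1(\epsilon)$ is below its $q$-quantile, and put
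$$\pi^{\epsilon,q}:=1_{(\epsilon,T]}(1_A\pi^1+1_{A^c}\pi^2)\in\mathcal A .$$
As $\epsilon\to0$, the $L^2$ distance between its terminal wealth and $1_AX^{\pi^1}(T)+1_{A^c}X^{\pi^2}(T)$ tends to $0$, uniformly in $q$. For integrable $\xi$, Blumenthal's zero-one law gives
$$|\mathrm E[1_A\xi]-q\mathrm E\xi|\le \mathrm E\big|\mathrm E[\xi\mid\mathcal F_\epsilon]-\mathrm E\xi\big|\to0 .$$
Thus $(J,G)(\pi^{\epsilon,q})\to q(J,G)(\pi^1)+(1-q)(J,G)(\pi^2)$, uniformly in $q$. For small $\epsilon$, the continuous function $q\mapsto G(\pi^{\epsilon,q})$ takes both signs, which gives Condition 3.2. Its zeros tend to $p$, which gives the inequality. ∎

## 4. Random market parameters: the necessity of convexity

In this section $K$ is not convex. We construct a market in which the mean-variance problem has no solution.

### 4.1. Synthesis of a market

*Step I.* The Bunt–Motzkin theorem [4, Chapter 12] states that a closed subset of $\mathbb R^N$ is convex if every point has a unique nearest point in it. Hence some $\eta\in\mathbb R^N$ has two nearest points $m\pm\alpha e$ in $K$, where $\alpha>0$ and $\|e\|=1$. Choose the sign of $e$ so that $m^\top e\ge0$. With $\delta:=\operatorname{dist}(\eta,K)$,
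$$(m-\eta)^\top e=0,\qquad \delta^2=\|m-\eta\|^2+\alpha^2. \tag{4.1}$$
Also $\eta\ne0$, since $0\in K$.

*Step II.* Put $\gamma:=3x_0$. For $(R,\xi,\beta)\in\mathbb R^3$ and an unknown $\nu\in\mathbb R$, define
$$\lambda:=\frac{\nu R}{\alpha},\quad \varepsilon:=\frac{\nu R^2}{\alpha^2},\quad
g:=\frac{\lambda(\gamma-\beta\xi)e-\beta\eta-\varepsilon\beta(m-\eta)}{\gamma},\quad \theta:=\lambda e-2g, \tag{4.2}$$
and consider the equation
$$\gamma(\nu-\|g\|^2)=2\beta(\nu\xi+\lambda m^\top e). \tag{4.3}$$
At $(R,\xi,\beta)=(0,x_0,1)$ it reads $x_0\nu=\|\eta\|^2/\gamma$, which has a simple positive root. By the implicit function theorem, (4.3) has a smooth solution $\nu(R,\xi,\beta)$ near this point. Fix a closed ball about the point on which
$$\nu>0,\qquad \varepsilon\le\tfrac12,\qquad \xi>0,\qquad \tfrac12\le\beta\le2 .$$

*Step III.* Starting from $(0,x_0,1)$, and writing $dW^\theta=dW+\theta\,dt$, solve
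$$dR=-\alpha e^\top dW^\theta+dL,\qquad d\xi=m^\top dW^\theta,\qquad
d\beta=\beta\big[\tfrac12(\nu-\|g\|^2)\,dt+g^\top dW\big], \tag{4.4}$$
where $L$ reflects $R$ at $0$. The coefficients and the Skorokhod map are Lipschitz, so there is a pathwise unique strong solution until the boundary of the ball is reached. Let $\tau$ be the minimum of that time and a constant $T_1\in(0,T/2]$, chosen so small that $\mathrm P(\tau=T_1)>0$.

Let $\theta(t)$ be given by (4.2) on $[0,\tau]$, and let it vanish afterwards. Define
$$\sigma:=I,\qquad r(t):=\frac2T\log(2\beta(\tau))\,1_{\{t>T/2\}},\qquad b:=r\mathbf 1+\theta,\qquad d:=2\mathrm E[\beta(\tau)\xi(\tau)]. \tag{4.5}$$
Condition 2.1 holds, and $S_0(T)=2\beta(\tau)$.

**Remark 4.1.** The process $B:=-e^\top W^\theta$ is a $\mathrm Q$-Brownian motion, and $R(t)=\alpha(B(t)-\min_{s\le t}B(s))$ for $t\le\tau$. In particular, for each $t>0$ we have $R(t)>0$ a.s. on $\{t\le\tau\}$.

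For $\pi\in\mathcal A$, write $Y:=X^\pi-\xi$, $u:=\pi-m$, and $u^\perp:=u-(e^\top u)e$ on $[0,\tau]$, and set
$$\begin{aligned}D(\pi):={}&\mathrm E\int_0^\tau\beta^2\Big\{\nu\Big(Y+\frac{R\,e^\top u}{\alpha}\Big)^2+\varepsilon\|u^\perp\|^2+(1-\varepsilon)\big(\|\pi-\eta\|^2-\delta^2\big)\Big\}dt\\
&+\mathrm E\Big[\beta(\tau)^2\int_\tau^TS_0^{-2}\|\pi\|^2dt\Big].\end{aligned} \tag{4.6}$$
Each of the four terms is nonnegative.

**Lemma 4.1.** *There is a constant $C_*$ such that $\frac14\mathrm E[(X^\pi(T)-2\gamma)^2]=C_*+D(\pi)$ for all $\pi\in\mathcal A$.*

*Proof.* We have $X^\pi(T)=2\beta(\tau)[X^\pi(\tau)+\int_\tau^TS_0^{-1}\pi^\top dW]$. The left-hand side therefore equals $\mathrm E[(\beta(\tau)X^\pi(\tau)-\gamma)^2]$ plus the last term of (4.6). With $p:=\beta^2\xi-\gamma\beta$,
$$(\beta X^\pi-\gamma)^2=\beta^2Y^2+2pY+(\beta\xi-\gamma)^2 ,$$
and the last summand does not depend on $\pi$.

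On $[0,\tau]$ we have $dY=u^\top dW^\theta$ and $d(\beta^2)=\beta^2(\nu\,dt+2g^\top dW)$. The drift of $p$ is
$$\beta^2(\nu\xi+\lambda m^\top e)-\tfrac12\gamma\beta(\nu-\|g\|^2),$$
which vanishes by (4.3). Its volatility is $\Lambda:=2\beta^2\xi g+\beta^2m-\gamma\beta g$, and (4.2) gives
$$\Lambda+p\theta=\beta^2m+\gamma\beta g+\lambda pe=(1-\varepsilon)\beta^2(m-\eta).$$
Hence the drift of $\beta^2Y^2+2pY$ is
$$\beta^2\big\{\nu Y^2+2\lambda Ye^\top u+\|u\|^2+2(1-\varepsilon)u^\top(m-\eta)\big\}.$$
By (4.1) and (4.2), this is the first integrand in (4.6) plus $\beta^2(1-\varepsilon)\alpha^2$, and the latter does not depend on $\pi$. The stochastic integrals are martingales, because $\mathrm E\sup Y^2<\infty$, $\pi\in L_{22}$, and the other processes are bounded. ∎

### 4.2. The infimum is not attained

By Lemma 4.1, the mean-variance problem amounts to minimizing $D$ over feasible portfolios.

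**Lemma 4.2.** *Condition 3.2 holds, and the infimum of $D$ over feasible portfolios is $0$.*

*Proof.* For a bounded, progressively measurable scalar process $s$, let
$$I(t):=\int_0^ts\,e^\top dW^\theta,\qquad \ell(s):=\mathrm E[\beta(\tau)I(\tau)].$$
If $s$ takes values in $\{-1,1\}$, then $\pi^s:=(m+\alpha se)1_{[0,\tau]}$ belongs to $\mathcal A$ and $G(\pi^s)=2\alpha\ell(s)$. Itô's formula gives
$$\ell(s)=\mathrm E\int_0^\tau\beta\big\{s\,e^\top(\theta+g)+\tfrac12(\nu-\|g\|^2)I\big\}dt .$$
By (4.1) and (4.2), $e^\top(\theta+g)=\beta(m^\top e+\lambda\xi)/\gamma$, which is positive when $R>0$. For $s=1_{(T_1-h,T_1]}$, Remark 4.1 then yields
$$\lim_{h\to0}\frac{\ell(s)}h=\mathrm E\big[1_{\{\tau=T_1\}}\beta\,e^\top(\theta+g)(T_1)\big]>0 .$$
This indicator is half the difference of two $\{-1,1\}$-valued processes, so $\ell(s)\ne0$ for one of them. Then $G(\pi^s)$ and $G(\pi^{-s})$ have opposite signs, and Lemma 3.1 gives Condition 3.2.

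Next let $t_j:=jT/n$ and $\operatorname{sgn}0:=1$. Define $Y^n$ recursively by $Y^n(0)=0$ and $dY^n=\alpha s^n\,dB$, where $s^n:=\operatorname{sgn}Y^n(t_j)$ on $(t_j,t_{j+1}]$. Each $Y^n/\alpha$ is a $\mathrm Q$-Brownian motion, so $s^n\operatorname{sgn}Y^n\to1$ in measure. By Tanaka's formula, $|Y^n|$ is the Skorokhod reflection of $\alpha\int s^n\operatorname{sgn}Y^n\,dB$. Thus $|Y^n|\to R$ uniformly on $[0,\tau]$, in probability. All moments are bounded, so
$$D(\pi^{s^n})=D(\pi^{-s^n})=\mathrm E\int_0^\tau\beta^2\nu\,(Y^n-Rs^n)^2dt\to0 .$$
The values of $G$ at these two portfolios are opposite. Either both vanish, or Lemma 3.1 applies with $p=\frac12$. In both cases the infimum is at most $D(\pi^{s^n})$. ∎

**Lemma 4.3.** *We have $D(\pi)>0$ for every $\pi\in\mathcal A$.*

*Proof.* Suppose that $D(\pi)=0$. Since $R>0$ a.e. on $[0,\tau]$, (4.6) gives $u^\perp=0$ and $\|\pi-\eta\|=\delta$, whence $e^\top u=\pm\alpha$. It also gives $Y=-R\,e^\top u/\alpha$. Therefore
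$$dY=\alpha\operatorname{sgn}(Y)\,dB\quad\text{on }[0,\tau],\qquad Y(0)=0 .$$

Work under $\mathrm Q$, and let $B^\perp$ be the component of $W^\theta$ orthogonal to $e$. By Lévy's theorem,
$$\hat Y(t):=\alpha^{-1}Y(t\wedge\tau)+B(t)-B(t\wedge\tau)$$
is a Brownian motion independent of $B^\perp$. By Tanaka's formula, $\hat B:=\int\operatorname{sgn}\hat Y\,d\hat Y$ is a function of the path $|\hat Y|$. The Brownian motion $B^\perp-\hat Be$ agrees with $W^\theta$ on $[0,\tau]$.

When (4.4) is written in terms of $W^\theta$ alone, its coefficients are still Lipschitz. By pathwise uniqueness, $\tau$ and the stopped solution are functions of $(|\hat Y|,B^\perp)$. So is $W(\cdot\wedge\tau)$, which generates $\mathcal F_\tau$ up to null sets. Thus both $\tau$ and $\hat Y(\tau)$ are functions of $(|\hat Y|,B^\perp)$. Since $(-\hat Y,B^\perp)$ has the same law as $(\hat Y,B^\perp)$, this forces $\hat Y(\tau)=0$ a.s. But $\mathrm E^{\mathrm Q}[\hat Y(\tau)^2]=\mathrm E^{\mathrm Q}[\tau]>0$. ∎

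Remark 3.1 and Lemmas 4.1–4.3 together give our first main result.

**Proposition 4.1.** *Fix $T>0$, $x_0>0$, and a closed set $K\subset\mathbb R^N$ containing $0$. The following are equivalent.*

(i) *$K$ is convex.*

(ii) *Problem $(\hat{\mathcal P})$ has a solution for all data satisfying Conditions 2.1, 3.1, and 3.2.*

(iii) *The mean-variance problem has a solution for every market with $\sigma=I$ and every target such that Conditions 2.1 and 3.2 hold.*

## 5. Constant market parameters: a partially constrained problem

Call a position $\pi\in K$ *profitable* if $\pi^\top(b-r\mathbf 1)>0$. For the rest of the paper we consider the mean-variance problem under the following condition.

**Condition 5.1.** *The parameters $r$, $b$, and $\sigma$ are constant, and $K$ contains a profitable position.*

Put $Z:=\sigma^\top K$, and describe portfolios by $z:=\sigma^\top\pi$. For $x>0$, the *shortfall* $Y(t):=(x_0+x)e^{rt}-X^\pi(t)$ satisfies
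$$dY=rY\,dt-z^\top dW^\theta,\qquad Y(0)=x. \tag{5.1}$$
The partially constrained problem has value
$$v(x):=\inf_{\pi\in\mathcal A}\tfrac12\mathrm E[Y(T)^2].$$
For $\rho>0$, define
$$h(\rho):=\max_{z\in Z}\big\{\rho\,\theta^\top z-\tfrac12\|z\|^2\big\},\qquad k(\rho):=\frac{h(\rho)}\rho,\qquad
\rho_0:=\inf_{z\in Z,\ \theta^\top z>0}\frac{\|z\|^2}{2\theta^\top z}. \tag{5.2}$$

**Remark 5.1.** The maximizers in (5.2) are the points of $Z$ nearest to $\rho\theta$. Each satisfies $\|z\|\le2\|\theta\|\rho$ and $\theta^\top z\ge k(\rho)$. For $\rho<\rho_0$ the only maximizer is $0$. The function $h$ is convex and nondecreasing. From $k(\rho)=\max_{z\in Z}\{\theta^\top z-\|z\|^2/(2\rho)\}$ we see that $k$ is Lipschitz with $0\le k'\le2\|\theta\|^2$, vanishes on $[0,\rho_0]$, and is strictly increasing on $[\rho_0,\infty)$.

### 5.1. The risk tolerance

Choose smooth probability densities $\varphi_n$ supported in $[0,1/n]$, and put
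$$h_n(\rho):=\int h(\rho e^w)\varphi_n(w)\,dw+\frac{\rho^2}n,\qquad k_n(\rho):=\frac{h_n(\rho)}\rho .$$
From now on $C$ denotes a positive constant that is independent of $n$ and may change from line to line. The function $h_n$ is convex, and $h\le h_n\le h+C\rho^2/n$. The function $u\mapsto k_n'(e^u)$ takes values in $[1/n,C]$ and has bounded derivatives of all orders. Below, $s$ is the time remaining to the horizon.

**Lemma 5.1.** *There are smooth functions $V_n$ on $[0,T]\times(0,\infty)$, with $V_n(0,x)=x^2/2$ and $V_n(s,0+)=\partial_xV_n(s,0+)=0$, such that $\rho_n:=\partial_xV_n/\partial_{xx}V_n$ and $\kappa_n:=k_n(\rho_n)$ satisfy*
$$\partial_sV_n=(rx-\kappa_n)\,\partial_xV_n, \tag{5.3}$$
$$1/C\le\partial_{xx}V_n\le e^{2rs},\qquad x/C\le\rho_n\le Cx, \tag{5.4}$$
$$\partial_x\rho_n\ge0,\qquad \partial_x\kappa_n\le C,\qquad \partial_s\rho_n+C_1x\,\partial_x\rho_n\ge0, \tag{5.5}$$
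*where $C_1>0$ is independent of $n$.*

*Proof.* We use $y=\log\partial_xV_n$ as the space variable. With $A(u):=k_n'(e^u)$, consider
$$u_s=(A(u)u_y)_y+A(u)u_y^2+(A(u)-r)u_y-r,\qquad u(0,y)=y. \tag{5.6}$$
For $f:=u-y$, this is a uniformly parabolic equation in divergence form with zero initial value. Its coefficients are polynomials in $f_y$, of degree one in the principal part and two in the remainder, whose coefficients are smooth functions of $y+f$ that are bounded together with all their derivatives. By [12, Theorem V.8.1], it has a classical solution bounded in a parabolic $C^{2+\alpha}$ norm on $[0,T]\times\mathbb R$. The Schauder estimates then bound all derivatives of $f$. These bounds depend on $n$, and we use them only to justify the maximum principle and integration by parts.

Put $p:=e^u$ and $q:=k_n(p)$. Then
$$p_s=q_{yy}+q_y-rp_y-rp. \tag{5.7}$$
Since $2A(u)+A'(u)=h_n''(e^u)\ge0$, equation (5.6) has the form $f_s=Af_{yy}+Bf_y+h_n''(p)-2r$ with $B$ bounded. Hence $f\ge-2rs$.

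Equation (5.6) is invariant under translations in $s$ and in $y$. Thus $u_y$ and $u_s+2ru_y$ are bounded solutions of a linear parabolic equation with bounded coefficients. Their initial values are $1$ and $h_n''(e^y)\ge0$. The maximum principle now gives
$$p\ge e^{y-2rs},\qquad p_y\ge0,\qquad p_s+2rp_y\ge0. \tag{5.8}$$

Let $\psi(y):=\operatorname{sech}(2(y-y_0))$. Since $0\le q\le Cp$, (5.7) gives $\frac{d}{ds}\int p\psi\,dy\le C\int p\psi\,dy$, so $\int p\psi\,dy\le Ce^{y_0}$. As $p$ is nondecreasing in $y$, it follows that $p\le Ce^y$. By (5.7) and (5.8), $q_y+q+rp$ is also nondecreasing in $y$. Therefore
$$0\le q_y(s,y)\le\int_y^{y+1}(q_y+q+rp)\,dy'\le Ce^y. \tag{5.9}$$

Define $\chi_n(s,y):=\int_{-\infty}^yp\,dy'$. Then $e^y/C\le\chi_n\le Ce^y$ and
$$\partial_s\chi_n=q_y+q-rp-r\chi_n. \tag{5.10}$$
Let $y(s,\cdot)$ be the inverse of $\chi_n(s,\cdot)$, and put $V_n(s,x):=\int_0^xe^{y(s,x')}dx'$. Then $\partial_{xx}V_n=e^y/p$, $\rho_n=p$, and $\kappa_n=q$. Both sides of (5.3) vanish at $x=0$, and by (5.10) both have $x$-derivative $-e^y\partial_s\chi_n/p$. This proves (5.3).

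The bounds above give (5.4) and the first two inequalities in (5.5). Finally, the last inequality in (5.8) reads
$$\partial_s\rho_n+(\partial_s\chi_n+2rp)\,\partial_x\rho_n\ge0,$$
and $\partial_s\chi_n+2rp\le C_1x$ by (5.9) and (5.10). ∎

By (5.3) and (5.4), we may pass to a subsequence along which $V_n\to V$ and $\partial_xV_n\to\partial_xV$ locally uniformly. The function $\log\partial_xV_n$ is concave in $x$, with derivative $1/\rho_n$, so $\log\partial_xV$ is concave too. Define the *risk tolerance* $\rho(s,x)$ to be the reciprocal of its right derivative, and put $\kappa:=k(\rho)$.

**Lemma 5.2.** (a) *The function $\kappa$ is continuous, $\kappa_n\to\kappa$ locally uniformly, and $V$ is a $C^1$ solution of $\partial_sV=(rx-\kappa)\partial_xV$.*

(b) *We have $\limsup_n\rho_n\le\rho$, and $\rho_n\to\rho$ wherever $\kappa>0$. The function $\rho$ is upper semicontinuous in $s$.*

(c) *We have $x/C\le\rho\le Cx$, and $\rho(s,xe^{C_1s})$ is nondecreasing in both $s$ and $x$.*

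(d) *If $r=0$ and $\kappa(s,x)=0$, then $\kappa(s',x)=0$ for all $s'\le s$.*

*Proof.* When concave functions converge, limit points of their supergradients are supergradients of the limit. This gives $\limsup\rho_n\le\rho$ and the upper semicontinuity. It also shows that, if $s_n\to s$, then $\rho_n(s_n,x)\to\rho(s,x)$ at each continuity point $x$ of $\rho(s,\cdot)$. The $\kappa_n$ are uniformly Lipschitz in $x$, and $\rho(s,\cdot)$ is right-continuous. Hence $\kappa_n(s_n,x_n)\to\kappa(s,x)$ whenever $(s_n,x_n)\to(s,x)$. Together with (5.3), this proves (a).

Where $\kappa>0$, the function $\rho=k^{-1}(\kappa)$ is continuous, which completes (b). Part (c) follows from (5.4) and (5.5) at continuity points, and then everywhere by right-continuity.

For (d), let $\chi(s,\cdot)=\lim\chi_n(s,\cdot)$ be the inverse of $\log\partial_xV(s,\cdot)$, and put $\tilde\kappa(s,y):=\kappa(s,\chi(s,y))$. When $r=0$, (5.8) shows that $\tilde\kappa$ is nondecreasing in both variables, and (5.10) gives $\chi_s=\tilde\kappa_y+\tilde\kappa$ in the sense of distributions. If $\tilde\kappa(s,y)=0$, then $\tilde\kappa$ vanishes on $[0,s]\times(-\infty,y]$. On this set $\chi$ does not depend on its first variable, and (d) follows. ∎

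### 5.2. The value and the target

For $\pi\in\mathcal A$, let $\tau_0:=\inf\{t:Y(t)=0\}\wedge T$. Itô's formula and (5.3) give
$$\tfrac12\mathrm E[Y(\tau_0)^2]=V_n(T,x)+\mathrm E\int_0^{\tau_0}\partial_{xx}V_n\,\Delta_n\,dt,\qquad
\Delta_n:=h_n(\rho_n)-\rho_n\theta^\top z+\tfrac12\|z\|^2\ge0, \tag{5.11}$$
where the functions are evaluated at $(T-t,Y(t))$. The localization in this formula is removed using $V_n\le Cx^2$ and monotone convergence. Define
$$\mu(x):=(x_0+x)e^{rT}-e^{-rT}\partial_xV(T,x).$$
By (5.4), $\mu$ is continuous and nondecreasing, and $\mu(0+)=x_0e^{rT}$.

**Proposition 5.1.** *Suppose that Condition 5.1 holds.*

(a) *We have $v=V(T,\cdot)$, and $\mathrm E[X^\pi(T)]\to\mu(x)$ along every minimizing sequence for $v(x)$.*

(b) *Every target $d>x_0e^{rT}$ satisfying Condition 3.2 equals $\mu(x)$ for some $x>0$. For any such $x$, a portfolio solves the mean-variance problem if and only if it attains $v(x)$.*

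*Proof.* Since $Y(T)^2\ge Y(\tau_0)^2$, (5.11) gives $v\ge V(T,\cdot)$. For the converse, fix $n$ and a Borel selection $\zeta(\rho)$ of maximizers in (5.2). On each interval $(t_j,t_{j+1}]$ of a partition, hold $z=\zeta(\rho_n(T-t_j,Y(t_j)))$, and stop trading at $\tau_0$. As $\|z\|\le CY(t_j)$, the moments of $\sup Y$ are bounded independently of $n$ and the partition. When the mesh tends to $0$, continuity of $\rho_n$ gives $\Delta_n-(h_n-h)(\rho_n)\to0$ in $L^1$ on $[0,\tau_0]$. Thus $v(x)\le V_n(T,x)+Cx^2/n$, and $v=V(T,\cdot)$.

For every portfolio and small $|\epsilon|$, we have $v(x+\epsilon)\le\frac12\mathrm E[(Y(T)+\epsilon e^{rT})^2]$. Since $v$ is differentiable, every minimizing sequence satisfies
$$e^{rT}\mathrm E[Y(T)]\to v'(x). \tag{5.12}$$
This proves (a).

For fixed $\pi\in\mathcal A$, expanding $\mathrm E[Y(T)^2]$ in $x$ gives
$$e^{rT}\int_0^x\big(\mu(x')-x_0e^{rT}\big)dx'=\tfrac12e^{2rT}x^2-v(x)\ge xe^{rT}\big(\mathrm E[X^\pi(T)]-x_0e^{rT}\big)-C_\pi. \tag{5.13}$$
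Hence $\mu(\infty)\ge\mathrm E[X^\pi(T)]$, and the first assertion of (b) follows by continuity.

On feasible portfolios, $\mathrm E[Y(T)^2]$ and $J$ differ by a constant. A portfolio attaining $v(x)$ is feasible by (a), and is therefore optimal. Conversely, $G\to0$ along a minimizing sequence for $v(x)$. Apply Lemma 3.1 to each infeasible term and a fixed portfolio at which $G$ has the opposite sign. The weight of the fixed portfolio tends to $0$. Thus the infimum of $\frac12\mathrm E[Y(T)^2]$ over feasible portfolios is $v(x)$. ∎

## 6. The fully constrained problem for constant parameters

### 6.1. Construction of the optimal portfolio

**Condition 6.1.** *There is a selection $\zeta(\rho)$ of the points of $Z$ nearest to $\rho\theta$ that has locally bounded variation on $(0,\infty)$.*

**Remark 6.1.** Condition 6.1 holds for every closed $K$ if $N=1$, since every selection is then monotone. It also holds if $K$ is *locally semialgebraic*, meaning that its intersection with each closed ball is semialgebraic. Indeed, on each inter&#8203;val $[j,j+1)$ there is then a bounded semialgebraic selection, and its coordinates are piecewise monotone [19, Chapters 3 and 6]. This covers lattices and finite unions of polyhedra.

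The candidate feedback is $\zeta(\rho(T-t,x))$, which is generally discontinuous. We first truncate it. For large $L$, let $\rho^L(t,x)$ be the projection of $\rho(T-t,x)$ onto $I_L:=[\rho_0+1/L,L]$ when $x>0$, and let $\rho^L(t,x):=\rho_0+1/L$ when $x\le0$.

**Lemma 6.1.** *Under Conditions 5.1 and 6.1, the equation*
$$dY=rY\,dt-\zeta(\rho^L(t,Y))^\top dW^\theta,\qquad Y(0)=x, \tag{6.1}$$
*has an $\{\mathcal F_t\}$-adapted solution. Two processes solving it up to a stopping time agree up to that time.*

*Proof.* Work under $\mathrm Q$. As $\theta$ is constant, $W^\theta$ generates $\{\mathcal F_t\}$. The coefficient $\zeta(\rho^L)$ is bounded and measurable, and
$$\theta^\top\zeta(\rho^L)\ge k(\rho_0+1/L)>0. \tag{6.2}$$
An equation with bounded measurable coefficients and uniformly nondegenerate diffusion has a weak solution [10, Theorem 2.6.1]. We apply this to $e^{-rt}Y$ with a scalar Brownian motion, and recover an $N$-dimensional one by the usual enlargement of the space. By the Yamada–Watanabe theorem [9, Section 5.3], it remains to prove pathwise uniqueness.

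Let $Y$ and $Y'$ be two solutions, with controls $z$ and $z'$. All integrals below run up to the given stopping time. If $F$ is the variation function of $\zeta$ on $I_L$, then $\|\zeta(\rho)-\zeta(\rho')\|^2\le C|F(\rho)-F(\rho')|$. Put
$$f(t,x):=F(\rho^L(t,xe^{-C_1t})),\qquad U:=e^{C_1t}Y,\qquad U':=e^{C_1t}Y'.$$
By Lemma 5.2(c), $f$ is nondecreasing in $x$ and nonincreasing in $t$. For $\lambda\in(\min F,\max F)$, the set $\{f(t,\cdot)>\lambda\}$ is therefore a half-line whose endpoint $\gamma_\lambda(t)$ is nondecreasing in $t$. These endpoints are bounded uniformly in $\lambda$ and $t$.

For $w\in[0,1]$, let $U^w:=wU+(1-w)U'$. The bound (6.2) is preserved by convex combinations, so $d\langle U^w\rangle\ge C^{-1}dt$. The process $U^w-\gamma_\lambda$, with $\gamma_\lambda$ taken right-continuous, is a semimartingale. By the Tanaka–Meyer formula, its expected local times are bounded uniformly in the level, $w$, and $\lambda$. The occupation formula then gives
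$$\mathrm E^{\mathrm Q}\int1_{\{|U^w-\gamma_\lambda|<\epsilon\}}\,dt\le C\epsilon. \tag{6.3}$$
If $U\ne U'$ and $\gamma_\lambda$ lies in the closed interval between them, then
$$\frac1{|U-U'|}\le\liminf_{\epsilon\to0}\frac1\epsilon\int_0^11_{\{|U^w-\gamma_\lambda|<\epsilon\}}\,dw .$$
The set of such $\lambda$ has measure at least $|f(t,U)-f(t,U')|$. Integrating in $\lambda$, and using Fatou's lemma and (6.3), we obtain
$$\mathrm E^{\mathrm Q}\int\frac{\|z-z'\|^2}{|Y-Y'|}\,1_{\{Y\ne Y'\}}\,dt<\infty .$$
The local times $L^y$ of the martingale $M:=e^{-rt}(Y-Y')$ thus satisfy $\int_0^1y^{-1}L^y\,dy<\infty$. They are right-continuous in $y$ [17, Chapter VI], so $L^0=0$. Tanaka's formula now shows that $|M|$ is a martingale starting from $0$. Hence $M=0$. ∎

We can now state our second main result.

**Proposition 6.1.** *Suppose that Conditions 5.1 and 6.1 hold, and that either $\rho_0=0$ or $r=0$. Then the mean-variance problem has a solution $\hat\pi\in\mathcal A$ for every target $d>x_0e^{rT}$ satisfying Condition 3.2. With $x$ chosen so that $\mu(x)=d$, it is given by*
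$$\sigma^\top\hat\pi(t)=\zeta(\rho(T-t,Y(t)))\,1_{\{\kappa(T-t,Y(t))>0\}},\qquad Y(t)=(x_0+x)e^{rt}-X^{\hat\pi}(t). \tag{6.4}$$
*The least variance is $2v(x)-e^{-2rT}v'(x)^2$.*

*Proof.* Stop the solution of (6.1) when $\kappa(T-t,Y(t))$ leaves the open interval $(k(\rho_0+1/L),k(L))$, or at $T$. By Lemma 6.1, these stopped solutions are consistent as $L$ increases. They define a solution of (5.1) with $z=\zeta(\rho(T-t,Y))$ up to the limit $\tau$ of the stopping times.

Since $\|z\|\le CY$, the process $\log Y$ has bounded drift and volatility. Thus $Y$ has a finite, positive limit at $\tau$, and $\sup Y$ has moments of all orders. On $\{\tau<T\}$, continuity of $\kappa$ gives $\kappa(T-\tau,Y(\tau))=0$.

If $\rho_0=0$, then $\kappa>0$ everywhere, so $\tau=T$. If $r=0$, set $z=0$ after $\tau$. Then $Y$ stays constant, and Lemma 5.2(d) gives $\kappa(T-t,Y(t))=0$ for $\tau<t\le T$. In both cases we have a portfolio in $\mathcal A$ satisfying (6.4), with $\tau_0=T$.

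Now use (5.11). Where $\kappa>0$, we have $\Delta_n\to0$ by Lemma 5.2(b). Where $\kappa=0$, we have $\Delta_n=\rho_n\kappa_n\to0$ by Lemma 5.2(a). As $\Delta_n\le CY^2$, dominated convergence gives $\frac12\mathrm E[Y(T)^2]=v(x)$. Proposition 5.1 and (5.12) complete the proof. ∎

**Remark 6.2.** If $K$ contains a segment $[0,\pi]$ with $\pi$ profitable, then $\rho_0=0$ by (5.2). In particular, under Conditions 5.1 and 6.1, Proposition 6.1 applies for every $r\ge0$ when $K$ is star-shaped about the origin.

### 6.2. Minimum positions and a positive interest rate

When both alternatives in Proposition 6.1 fail, optimality may require the investor to wait and to begin trading later. The next lemma shows that the required departure from the no-trade region is impossible in a Brownian filtration. It is a variable-coefficient counterpart of the result of Warren [20] on sticky Brownian motion.

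**Lemma 6.2.** *Let $D=\int_0^\cdot\xi^\top dW+A$ be nonnegative and $\{\mathcal F_t\}$-adapted. Suppose that $A$ is continuous, has bounded total variation, and satisfies $A(0)=0$ and $dA\le C\,dt$. Suppose also that $\xi=0$ a.e. on $\{D=0\}$, and that $0<c\le\|\xi\|\le C$ a.e. on $\{D>0\}$. Then $D\equiv0$.*

*Proof.* Take an independent Brownian motion $\tilde W$ and $\varrho\in(0,1)$. Let $D'$ be the same functional of $W':=\varrho W+\sqrt{1-\varrho^2}\,\tilde W$ as $D$ is of $W$. On $\mathcal O:=\{D>0,\,D'>0\}$, the diffusion matrix of $(D,D')$ is at least $(1-\varrho)c^2I$.

The function $n_\epsilon(x,y):=(x^2+y^2+\epsilon^2)^{1/2}$ is convex, its gradient is bounded by $1$, and its Laplacian is at least $1/n_\epsilon$. Applying Itô's formula to $n_\epsilon(D,D')$ and letting $\epsilon\to0$, we get
$$\mathrm E\int_0^T\frac{1_{\mathcal O}}{D+D'}\,dt<\infty. \tag{6.5}$$

Put $U:=1-e^{-\lambda D}$ with $\lambda:=2C/c^2$, and define $U'$ likewise. The finite-variation part of $U$ increases at rate at most $\lambda C1_{\{D=0\}}$. Apply Itô's formula to $H_\epsilon(U,U')$, where
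$$H_\epsilon(x,y):=\frac{xy}{x+y+\epsilon}.$$
We have $0\le\partial_xH_\epsilon\le1_{\{y>0\}}$, and symmetrically for $\partial_yH_\epsilon$. The second-order term vanishes off $\mathcal O$, because $H_\epsilon$ vanishes on the axes. On the open quadrant, the Hessian of $H_\epsilon$ is bounded by a constant multiple of $1/(x+y)$, and it converges to the Hessian of the concave function $H_0$. By (6.5) and dominated convergence,
$$\mathrm E[H_0(U(t),U'(t))]\le\lambda C\,\mathrm E\int_0^T\big|1_{\{D>0\}}-1_{\{D'>0\}}\big|\,ds ,$$
where $H_0(0,0):=0$.

As $\varrho\to1$, every bounded measurable functional of $W'$ converges in $L^2$ to the same functional of $W$. This follows by approximation with continuous functionals, since $W$ and $W'$ have the same law. The right-hand side therefore tends to $0$, while the left-hand side tends to $\frac12\mathrm E[U(t)]$. Hence $U\equiv0$. ∎

**Proposition 6.2.** *Suppose that Condition 5.1 holds, $r>0$, $K$ is compact, and the profitable positions are bounded away from $0$. Let $\bar b:=\max_{z\in Z}\theta^\top z$. Then $\rho_0>0$, and if*
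$$T>\frac1r+\frac{\bar b}{r^2\rho_0}, \tag{6.6}$$
*there is a $d^*>x_0e^{rT}$ such that every target $d\in(x_0e^{rT},d^*)$ satisfies Condition 3.2 but admits no optimal portfolio.*

*Proof.* That $\rho_0>0$ follows from (5.2). By Lemma 5.2, the no-trade boundary
$$\Gamma(s):=\max\{x>0:\kappa(s,x)=0\}$$
is well defined and bounded, and $\Gamma(s)e^{-C_1s}$ is nonincreasing.

*Step I. We have $\rho(s,x)<\rho_0$ for $x<\Gamma(s)$, and $\Gamma$ is continuous.* For $s=0$ the first claim holds because $\rho(0,x)=x$. For $s>0$, fix $x<x'<\Gamma(s)$. For small $\epsilon$, the function $\kappa$ vanishes on $[s-\epsilon,s]\times(0,x']$, so $\partial_sV=rx\,\partial_xV$ there. Thus $V(s,\cdot)=V(s-\epsilon,e^{r\epsilon}\,\cdot)$ near $x$, and
$$\rho(s,x)=e^{-r\epsilon}\rho(s-\epsilon,xe^{r\epsilon})\le e^{-r\epsilon}\rho_0<\rho_0 .$$
Upper semicontinuity of $\rho$ in $s$ now makes $\Gamma$ lower semicontinuous. Continuity of $\kappa$ makes it upper semicontinuous.

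*Step II. We have $d^*:=\mu(\Gamma(T))>x_0e^{rT}$.* Otherwise, by the equality in (5.13), never trading attains $v(\Gamma(T))$. Holding a fixed $z$ during the last $\epsilon$ units of time changes the cost by
$$-\epsilon\big\{\Gamma(T)e^{rT}\theta^\top z-\tfrac12\|z\|^2\big\}+o(\epsilon).$$
It follows that $\Gamma(T)\le\rho_0e^{-rT}$, and then $v'(\Gamma(T))\le\rho_0e^{rT}$ by (5.4). To the right of $\Gamma(T)$ we have $(\log v')'=1/\rho\le1/\rho_0$. Therefore
$$v'(x)\le\rho_0e^{rT}e^{x/\rho_0}\quad\text{for all }x>0 .$$
On the other hand, (5.1) gives $\mathrm E[Y(T)]\ge e^{rT}(x-\bar b/r)$ for every portfolio, so $v'(x)\ge e^{2rT}(x-\bar b/r)$ by (5.12). At $x=\rho_0+\bar b/r$, these two bounds contradict (6.6).

*Step III. No portfolio is optimal for $d\in(x_0e^{rT},d^*)$.* The zero portfolio has mean below $d$, and a near minimizer for $v(\Gamma(T))$ has mean above $d$. Condition 3.2 therefore holds by Lemma 3.1. Also $d=\mu(x)$ for some $x<\Gamma(T)$.

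Suppose that a solution exists. It attains $v(x)$ by Proposition 5.1. By (5.4), (5.11), and Fatou's lemma, $\liminf_n\Delta_n=0$ a.e. on $[0,\tau_0]$. Hence $z(t)$ is a maximizer in (5.2) at some limit point of $\rho_n(T-t,Y(t))$. In particular $\|z\|\le CY$, so $Y$ never reaches $0$.

Put $\Xi(t):=e^{-rt}(Y(t)-\Gamma(T-t))$. This is a continuous semimartingale with $\Xi(0)<0$. Its finite-variation part has bounded total variation and increases at a bounded rate, because $z$ is bounded and $e^{C_1t}\Gamma(T-t)$ is nondecreasing.

By Lemma 5.2(b), Step I, and Remark 5.1, $z=0$ a.e. on $\{\Xi<0\}$. On $\{\Xi>0\}$ the position is profitable, so $\|z\|$ is bounded below. On $\{\Xi=0\}$, the occupation formula gives $z=0$ a.e. Consequently the local time of $-\Xi$ at $0$ vanishes, and Tanaka's formula yields
$$\Xi^+=\int_0^\cdot1_{\{\Xi\ge0\}}\,d\Xi .$$
Lemma 6.2 applies to $\Xi^+$ and shows that it is identically zero. Then $z=0$ a.e., so the expected terminal wealth is $x_0e^{rT}\ne d$, a contradiction. ∎

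For constraints built from finitely many polytopes, Propositions 6.1 and 6.2 combine into an exact criterion.

**Proposition 6.3.** *Suppose that Condition 5.1 holds and that $K$ is a finite union of compact convex polytopes. The mean-variance problem has a solution for every horizon $T$ and every target $d>x_0e^{rT}$ satisfying Condition 3.2 if and only if either $r=0$ or $K$ contains a segment $[0,\pi]$ with $\pi$ profitable.*

*Proof.* Sufficiency follows from Proposition 6.1 and Remarks 6.1 and 6.2. If there is no such segment, every profitable position lies in one of the finitely many polytopes that do not contain $0$. The profitable positions are then bounded away from $0$, and Proposition 6.2 applies when $r>0$. ∎

**Example 6.1.** Let $K$ consist of the $\pi\in[0,M]^N$ with at most $j$ nonzero entries, where $1\le j<N$, and suppose that $b_n>r$ for some $n$. This set models a limit on the number of holdings together with a cap on each. It is neither convex nor a cone. By Proposition 6.3, an optimal portfolio exists for every $r\ge0$, every horizon, and every interior target above $x_0e^{rT}$.

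**Example 6.2.** Take one stock with $b>r$ and $\sigma>0$, and let $K=\{0\}\cup[\ell,M]$ with $0<\ell\le M$. If $r=0$, an optimal portfolio exists for every interior target above $x_0$. If $r>0$, then $\rho_0=\sigma\ell/(2\theta)$ and $\bar b=\sigma\theta M$. By Proposition 6.2, there is an interval of interior targets without an optimal portfolio whenever
$$T>\frac1r+\frac{2\theta^2M}{r^2\ell}.$$
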